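# Nash Learning from Human Feedback over Arbitrary Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash learning from human feedback (NLHF) seeks a policy that no competitor beats under a pairwise preference model. Its convergence theory usually relies on a convex set of policies or a regular parametrization. We study an arbitrary policy class, accessed through a reinforcement learning (RL) solver that approximately maximizes a given reward within the class. We count the solver runs needed to obtain a mixture of policies that no member of the class beats by more than $\varepsilon$ plus the solver's error.

Suppose the class lies within KL divergence $\kappa$ of the reference policy. We give an algorithm that needs $\lceil 2\kappa/\varepsilon^2\rceil$ runs, independently of the number of prompts, responses and parameters. This order is optimal. The algorithm trains against a virtual opponent outside the class. If opponents must instead be mixtures of past checkpoints, the worst-case number of runs is $\exp((1+o(1))\kappa/(2\varepsilon))$ as $\kappa\to\infty$ and $\varepsilon\to0$. Weighting each checkpoint by the inverse of its age attains this exponent.

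We then consider populations of annotators who score responses on $S$ levels. When rewards use only pairwise comparisons with the checkpoints' responses, the worst case is $S^{(1+o(1))/(2\varepsilon)}$ runs. Best-of-three comparisons reduce this to $\tilde O(S^2/\varepsilon^4)$, and access to the scores reduces it to $O(\log S/\varepsilon^2)$. The lower bounds and the best-of-three result concern the unregularized game.

## 1. Introduction

Munos et al. (2024) proposed aligning a large language model (LLM) by computing the Nash equilibrium of a pairwise preference model. Their algorithm, Nash-MD, converges at a rate that does not involve the number of responses. The proof is for tabular policies. Their deep-learning versions train a network against a mixture of itself and an earlier model, and they leave the choice of such mixtures as a direction for future work.

Restricting the policy class affects Nash learning more than it affects reward maximization. A reward has a near-maximizer in every class. A preference game on a nonconvex class may have no approximate equilibrium among the members of that class, and a good RL solver can cycle forever.

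This raises a basic question. *Given a method that performs ordinary RL fine-tuning for some architecture, how many times must it be run, and against which opponents, to perform NLHF for that architecture?*

**The reduction approach:** We treat the RL method as a black box. A **run** takes a reward and returns a policy in the class, called a **checkpoint**. The output is a mixture of checkpoints. Its **gap** is the largest margin by which a member of the class beats it.

**Our contributions:** First, we introduce **Nash-VO**, which trains against a *virtual opponent*. It passes the solver's error to the gap without amplifying it, and its number of runs has the optimal order (Theorems 1 and 2).

Second, we determine the best way to mix past checkpoints, including the constant in the exponent (Theorems 3 and 4). The upper bound follows from an entropy inequality valid for every sequence of policies.

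Third, for annotators who score responses, we show that best-of-three comparisons reduce the number of runs from exponential to polynomial in $1/\varepsilon$ (Theorems 4 and 5). This happens even though pairwise comparisons determine the equilibrium.

**Table 1.** Worst-case runs for gap $\varepsilon$ in the unregularized game, with an exact solver that may break ties adversarially. The $o(1)$ terms vanish when $\varepsilon\to0$ and $\kappa$ or $S$ tends to infinity. Section 3 defines $\kappa$ and $S$.

| Preference model | Rewards given to the solver | Runs |
|---|---|---|
| Arbitrary, KL at most $\kappa$ | Win rates against mixtures of checkpoints | $e^{(1+o(1))\kappa/(2\varepsilon)}$, tight |
| Arbitrary, KL at most $\kappa$ | Win rates against a virtual opponent | $O(\kappa/\varepsilon^2)$, tight |
| Scoring population of resolution $S$ | Functions of pairwise comparisons with the checkpoints' responses | $S^{(1+o(1))/(2\varepsilon)}$, tight |
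| Same | Best-of-three comparisons with those responses | $\tilde O(S^2/\varepsilon^4)$ |
| Same | Functions of the annotators' scores | $O(\log S/\varepsilon^2)$ |

## 2. Prior work

**Guarantees for NLHF.** Wang et al. (2023) and Swamy et al. (2024) reduce preference games to adversarial or no-regret learning, which asks more of the learner than maximizing a fixed reward. Rosset et al. (2024) approximate mirror-descent steps by regression. Tiapkin et al. (2025) prove convergence for parametrized policies under smoothness and gradient-dominance conditions. Recent work also treats exploration (Nan et al., 2026) and inference-time methods with coverage-dependent guarantees (Hosseini et al., 2026). Populations of Bradley–Terry annotators are studied by Gölz et al. (2025).

**Games with optimization oracles.** The closest formulation is that of Dudík et al. (2015). They compute the equilibrium of a policy class with a classification oracle, at a cost polynomial in the number of actions. For an LLM, that number is exponential in the response length.

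For general games with best-response oracles, Hazan and Koren (2016) prove a lower bound of roughly the square root of the number of strategies. Double oracle and PSRO respond to mixtures of earlier strategies (McMahan et al., 2003; Lanctot et al., 2017). Assos et al. (2023) bound a variant by $\exp(O(d/\varepsilon^2))$ iterations, where $d$ is a sequential fat-shattering dimension. Slow convergence of fictitious play in matrix games is shown by Daskalakis and Pan (2014) and Abernethy et al. (2026).

**Sparse mixtures and comparisons of three.** Support sizes of order $\log n/\varepsilon^2$ are classical for games with $n$ strategies (Althöfer, 1994; Klein and Young, 2015). For populations of rankings, $O(1/\varepsilon^2)$ candidates suffice (Charikar et al., 2025; Bourneuf et al., 2025). Comparisons of three alternatives are known to stabilize urn dynamics (Laslier and Laslier, 2017) and to help identify annotator types (Chidambaram et al., 2025). Our separation concerns the number of RL runs.

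**Techniques we borrow.** Nash-VO follows the dual approach of Juditsky and Nemirovski (2016) and Cox et al. (2017): run mirror descent on an auxiliary variable and average the oracle's answers. See also Bernstein and Shimkin (2015). Our contribution there is the choice of auxiliary variable, the resulting bound, and its optimality.

The entropy inequality adapts the analytic proof of Zygmund's $L\log L$ inequality for conjugate functions (Zygmund, 1959; see Pichorides, 1972, for sharp constants). Testing triangular patterns against the Hilbert matrix goes back to Kwapień and Pełczyński (1970). Our exponential lower bounds hash prefixes, as in communication protocols for comparing integers (Nisan, 1993). The best-of-three algorithm combines conditional-gradient inner loops (Dudík et al., 2015; Lan and Zhou, 2016) with adaptive norms (Duchi et al., 2011).

## 3. Preference models and policy classes

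Prompts are drawn as $x\sim\rho$, and responses belong to a finite set $\mathcal Y$. A preference model satisfies $\mathcal P(y\succ y'|x)=1-\mathcal P(y'\succ y|x)$. Averaging over prompts and independent responses gives $\mathcal P(\pi\succ\pi')$ for policies. All functions are assumed measurable.

Fix a reference policy $\mu$ and $\tau\ge0$. Define the margin and the regularization cost by
$$A(\pi,\pi')=\mathcal P(\pi\succ\pi')-\tfrac12,\qquad c(\pi)=\tau\,\mathrm{KL}_\rho(\pi,\mu),$$
where $\mathrm{KL}_\rho$ averages over prompts and $c=0$ when $\tau=0$. The regularized preference of Munos et al. (2024) is
$$\mathcal P_\tau(\pi\succ\pi')=\tfrac12+A(\pi,\pi')-c(\pi)+c(\pi').$$

### 3.1 The class and the solver

Let $\Pi$ be any set of policies of finite cost, with $\mu\in\Pi$. Define
$$\mathrm{Gap}(\sigma)=\sup_{\pi\in\Pi}\mathcal P_\tau(\pi\succ\sigma)-\tfrac12 .$$
For a bounded reward $r(x,y)$, write $r(\pi)$ for its expectation under $\pi$. A **$\delta$-solver** returns a member of $\Pi$ that maximizes $r(\pi)-c(\pi)$ over $\Pi$ to within $\delta$. It is **exact** if $\delta=0$.

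We count $\mu$ as a checkpoint. A **mixture** draws one checkpoint, independently of the prompt, and generates from it. By convexity, its cost is at most the average cost of its components.

### 3.2 What annotators perceive

One description covers both arbitrary preferences and populations of annotators. Let $\omega=(x,z)$ consist of a prompt and a random annotator. On reading $y$, the annotator receives a **signal** $v$ with density $q_\omega(v|y)$. Two independent signals are compared through an antisymmetric function $a_\omega$ with values in $[-\frac12,\frac12]$:
$$\mathcal P(y\succ y'|x)-\tfrac12=\mathbb E_z\,a_\omega\big(q_\omega(\cdot|y),q_\omega(\cdot|y')\big).$$
Here and below, $a_\omega$ is extended to distributions by taking expectations.

A policy induces the signal law $\pi^\omega=\sum_y\pi(y|x)q_\omega(\cdot|y)$. Given priors $m_\omega$ on signals, put
$$K(\pi)=\mathbb E_\omega\mathrm{KL}(\pi^\omega,m_\omega),$$
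and let $\kappa>0$ be an upper bound on $K$ over $\Pi$.

**Arbitrary preferences.** Take the signal to be the response itself. With prior $\mu$, we have $K(\pi)=\mathrm{KL}_\rho(\pi,\mu)$. With a uniform prior, $\kappa=\log|\mathcal Y|$ is valid for every class.

**Scoring populations.** Take real signals and $a_\omega(v,v')=\frac12\mathrm{sign}(v-v')$. The population has **resolution $S$** if there are functions $g_\omega$ with
$$q_\omega(\cdot|y)\le g_\omega\ \text{ for all }y,\qquad \int g_\omega(v)\,dv\le S .$$
Choosing $m_\omega\propto g_\omega$ makes $\kappa=\log S$ valid for every class. There are two standard examples.

- Annotators use $N$ integer scores and break ties at random. The signal is the score plus uniform noise on $[0,1)$, so $S=N$.
- Each annotator follows a Bradley–Terry model with personal rewards in $[0,B]$. The signal is the reward plus Gumbel noise. The Gumbel density is unimodal with maximum $1/e$, so $S=1+B/e$.

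Such populations can have cyclic aggregate preferences (Munos et al., 2024, Appendix C).

## 4. Analysis of a reduction to RL: Nash-VO

**The Nash-VO algorithm:** Fix $\eta>0$. Given checkpoints $\pi_1,\dots,\pi_{t-1}$ and a value of $\omega$, start from $\xi_1=m_\omega$. For $s<t$, draw $v_s\sim\pi_s^\omega$ and $w_s\sim\xi_s$ independently, and set
$$\xi_{s+1}(v)\propto\xi_s(v)\exp\!\big(\eta\,[a_\omega(v,v_s)-a_\omega(v,w_s)]\big).\tag{1}$$
The next checkpoint $\pi_t$ is the solver's answer for the reward
$$r_t(x,y)=\mathbb E\big[a_\omega(q_\omega(\cdot|y),\xi_t)\,\big|\,x\big],\tag{2}$$
where the expectation covers the annotator and the draws in (1). The output is $\bar\pi_T=\frac1T\sum_{t=1}^T\pi_t$.

The virtual opponent $\xi_t$ moves toward signals that do better against the last checkpoint than against the opponent itself. These are the signals that the last reward undervalued. Our first result is proved in Appendix A.

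**Theorem 1.** *Let $\pi_1,\dots,\pi_T$ be any policies of finite cost. Define $r_t$ by (2), and put $J_t=r_t-c$. For every policy $\pi$ of finite cost,*
$$\mathcal P_\tau(\pi\succ\bar\pi_T)-\frac12\le\frac{K(\pi)}{\eta T}+\frac\eta2+\frac1T\sum_{t=1}^T\big(J_t(\pi)-J_t(\pi_t)\big).\tag{3}$$
*With a $\delta$-solver and $\eta=\sqrt{2\kappa/T}$, this gives*
$$\mathrm{Gap}(\bar\pi_T)\le\delta+\sqrt{2\kappa/T}.\tag{4}$$
*If $\tau>0$ and $\delta\le\frac12$, no bound $\kappa$ is needed. Using responses as signals, prior $\mu$, and $\eta=2/\sqrt{\tau T}$ gives $\mathrm{Gap}(\bar\pi_T)\le\delta+2/\sqrt{\tau T}$.*

**Inequality (3) assumes nothing about the solver.** If a policy beats $\bar\pi_T$ by more than the first two terms, it improves on the solver's answer to one of the $T$ ordinary RL problems by at least the excess.

**For scoring populations the opponent is one-dimensional.** Update (1) multiplies the density by $e^{\pm\eta}$ between $v_s$ and $w_s$. Thus $\xi_t$ is the prior times a step function with at most $2(t-1)$ breakpoints.

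An unbiased sample of $r_t(x,y)$ requires one annotator, one response from each earlier checkpoint, and the signals of these responses and of $y$. A preference model built from several reward heads provides this access. For Bradley–Terry annotators, $\lceil2\log(1+B/e)/\varepsilon^2\rceil$ runs give gap $\varepsilon+\delta$.

For an arbitrary preference model, $\xi_t$ is an exponential tilt of $\mu$ and may be expensive to sample. Theorem 1 does not bound that cost.

**The number of runs is optimal.** The obstruction is already present in the number of policies that the output must contain. See Appendix B for the proof.

**Theorem 2.** *Let $\tau=0$. For every integer $n\ge1$, there are a preference model and a countable class with $\mathrm{KL}_\rho(\pi,\mu)\le3n$ for all its members, such that every mixture of at most $k$ members has gap at least*
$$\frac17\sqrt{\frac n{n+k}} .$$
*There are also a population with five scores and a countable class for which this gap is at least $1/(14\sqrt{k+1})$.*

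For $\kappa=3n$ and $\varepsilon\le1/10$, gap $\varepsilon$ therefore requires $\kappa/(300\varepsilon^2)$ checkpoints, whatever rewards are used. Taking $k=1$ shows that the last-iterate convergence of Nash-MD cannot extend to arbitrary classes.

For scoring populations, keeping $k$ randomly drawn checkpoints adds at most $2/\sqrt k$ to the bound (4) in expectation (Appendix A). This matches the second part of Theorem 2.

## 5. Playing against past checkpoints

Checkpoints are convenient opponents because they are easy to sample. We now determine how well they can work.

**Harmonic play:** Let $H_t=\sum_{j=1}^t1/j$ and $\pi_1=\mu$. For $t\ge2$, define
$$\sigma_t=\frac1{H_{t-1}}\sum_{s<t}\frac{\pi_s}{t-s},\tag{5}$$
and obtain $\pi_t$ by running the solver on the reward $\mathcal P(y\succ\sigma_t|x)$. Return the opponent $\sigma_t$ for which $\mathcal P_\tau(\pi_t\succ\sigma_t)$ is smallest. The rule has no parameters and does not use the signals.

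**Theorem 3.** *Let $T\ge2$, and let $\pi_1,\dots,\pi_T$ be any policies with $K(\pi_t)\le\kappa$ and $c(\pi_t)\le c_{\max}$. With $\sigma_t$ defined by (5),*
$$\min_{2\le t\le T}\mathcal P_\tau(\pi_t\succ\sigma_t)-\frac12\le\frac{\kappa+\log(1+\kappa)+6+2c_{\max}}{2(H_T-1)} .\tag{6}$$
*With a $\delta$-solver, harmonic play has gap at most $\delta$ plus the right side. One may take $c_{\max}=0$ when $\tau=0$, and $c_{\max}=1+\delta$ in general.*

The proof is in Appendix C. Inequality (6) applies to the iterates of any training procedure, including gradient descent on a deep network. No sequence with bounded KL can keep beating its own harmonic past by a fixed margin. Self-play lacks this property: cycling through rock, paper and scissors wins every round.

The rate in (6) is slow, but it cannot be improved within either of the following families. Both may be adaptive and randomized, and both output a mixture of checkpoints.

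- A **checkpoint scheme** uses rewards $\sum_{\pi'}\alpha_{\pi'}\mathcal P(y\succ\pi'|x)$, where $\pi'$ ranges over earlier checkpoints and the coefficients are real numbers independent of $x$. This includes best-response self-play, fictitious play with any weights, and double oracle.
- A **pairwise scheme** uses rewards that depend on $y$ only through the numbers $\mathcal P(y\succ y'|x)$, where $y'$ ranges over responses that earlier checkpoints can generate at $x$. The dependence is arbitrary. This allows any reweighting or reranking of those responses.

**Theorem 4.** *Let $\tau=0$, and let $b,L\ge2$ and $m\ge1$ be integers.*

*(a) There are a preference model on $2b-1$ responses, a finite class with $\mathrm{KL}_\rho(\pi,\mu)\le\log(2b-1)$, and an exact solver, for which every checkpoint scheme needs at least $b^m$ runs to reach gap below*
$$\frac1{2(m+2)}.$$

*(b) There are a single prompt, a population with $bL$ scores, a finite class, and an exact solver, for which every pairwise scheme needs at least $b^m-1$ runs to reach gap below*
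$$\frac{L-1}{2m(L+1)}.$$

See Appendix D for the proof. Both solvers break ties in a fixed, unfavorable order.

**Harmonic play attains the optimal exponent.** Let $T^*(\kappa,\varepsilon)$ be the worst-case number of exact runs needed by the best checkpoint scheme when $\tau=0$. For $\kappa\ge\log3$ and $\varepsilon<1/6$, take $b=\lfloor(e^\kappa+1)/2\rfloor$ and $m=\lceil1/(2\varepsilon)\rceil-3$. Theorems 3 and 4 give
$$\Big(\frac1{2\varepsilon}-3\Big)(\kappa-\log3)\le\log T^*(\kappa,\varepsilon)\le\frac{\kappa+\log(1+\kappa)+6}{2\varepsilon}+2 .$$
Hence $\log T^*\sim\kappa/(2\varepsilon)$ as $\kappa\to\infty$ and $\varepsilon\to0$. Taking $L=\lceil\log S\rceil$ and $b=\lfloor S/L\rfloor$ in part (b) gives the third row of Table 1 in the same way. The case $b=2$ of part (a) shows that three responses already force exponential dependence on $1/\varepsilon$.

**Comparison with Nash-MD.** Nash-MD also uses a geometric mixture with $\mu$ and a proximal KL penalty. After the policies in part (a) are smoothed, neither device avoids the obstruction when the update is maximized over $\Pi$ (Appendix D). The tabular algorithm is fast because it may leave the class.

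## 6. Comparing three responses

For a scoring population, let $\mathcal Q(w;y,y'|x)$ be the probability that a random annotator ranks $w$ above both $y$ and $y'$. The three signals are independent given the annotator. This is a best-of-three preference model, and it requires neither annotator identities nor numerical scores. We extend $\mathcal Q$ linearly in each argument to policies and their differences. Omitting $x$ means averaging over prompts.

**The Nash-3 algorithm:** Fix $n\ge1$, put $\lambda=\sqrt{S(1+\log n)/n}$, and set $p_1=\mu$. At stage $k=1,\dots,n$, start from $p=p_k$ and repeat the following steps.

1. Obtain $\pi$ by running the solver on
$$r(x,y)=\mathcal P(y\succ p_k|x)-\lambda\sum_{j\le k}\mathcal Q(p_j;\,y,\,p-p_k\,|\,x).\tag{7}$$
2. If $r(\pi)-r(p)>\lambda$, replace $p$ by $p+(\pi-p)/k$. Otherwise set $p_{k+1}=p$ and end the stage.

The output is $\bar p=\frac1n\sum_{k=1}^np_k$, a mixture of checkpoints. We assume that the expectations in step 2 are evaluated exactly.

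**Theorem 5.** *Let $\tau=0$. For any scoring population of resolution $S$, any class and any $\delta$-solver, Nash-3 makes at most $n(n+1)$ runs and satisfies*
$$\mathrm{Gap}(\bar p)\le\delta+2\sqrt{\frac{S(1+\log n)}n}.$$

The proof is in Appendix E. Thus $\tilde O(S^2/\varepsilon^4)$ runs give gap $\varepsilon+\delta$, including on the instances of Theorem 4(b). Here $\delta$ is the additive error on the rewards (7), whose magnitude is at most $1+\lambda n$.

**Why a third response helps.** The quantity $\mathcal Q(\sigma;p-p',p-p')$ is a squared distance between the signal distributions of $p$ and $p'$, averaged over annotators. It can therefore serve as a proximal penalty. The corresponding pairwise quantity $A(p-p',p-p')$ is always zero.

## 7. Conclusion and future work

For any policy class within KL divergence $\kappa$ of the reference, NLHF reduces to $O(\kappa/\varepsilon^2)$ runs of an RL solver for that class, and this order is optimal. The choice of opponent matters exponentially. Harmonic weights are the best way to mix checkpoints in the worst case, while a virtual opponent needs only polynomially many runs. For scoring populations, best-of-three comparisons also suffice.

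These are worst-case statements, and we have not tested the algorithms on LLMs. We do not know the optimal number of runs with best-of-three comparisons, or whether the factor $\log S$ is needed when scores are available.

## A. Proof of Theorem 1

The draws in (1) are integrated out in (2), so we may treat the checkpoints as fixed. Fix also $\omega$, and write $a=a_\omega$, $p=\pi^\omega$ and $p_t=\pi_t^\omega$. Put
$$G_t(v)=a(v,v_t)-a(v,w_t)\in[-1,1].$$

Hoeffding's lemma gives
$$\log\mathbb E_{\xi_t}e^{\eta G_t}\le\eta\,\mathbb E_{\xi_t}G_t+\eta^2/2.$$
By (1), the left sides sum to $\log\mathbb E_{m_\omega}e^{\eta\sum_tG_t}$. By the Gibbs variational inequality, this is at least $\eta\sum_t\mathbb E_pG_t-\mathrm{KL}(p,m_\omega)$. For every realization of the draws, therefore,
$$\sum_t\big(\mathbb E_pG_t-\mathbb E_{\xi_t}G_t\big)\le\frac{\mathrm{KL}(p,m_\omega)}\eta+\frac{\eta T}2 .$$

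Given the draws before time $t$, the mean of $G_t(v)$ is $a(v,p_t)-a(v,\xi_t)$. Antisymmetry gives $a(\xi_t,\xi_t)=0$ and $a(\xi_t,p_t)=-a(p_t,\xi_t)$. The conditional mean of the $t$-th summand is thus
$$a(p,p_t)-\big[a(p,\xi_t)-a(p_t,\xi_t)\big].$$
Averaging over the draws and over $\omega$ turns this into $A(\pi,\pi_t)-[r_t(\pi)-r_t(\pi_t)]$. Adding the costs to both sides, we obtain
$$A(\pi,\bar\pi_T)-c(\pi)+\frac1T\sum_tc(\pi_t)\le\frac{K(\pi)}{\eta T}+\frac\eta2+\frac1T\sum_t\big(J_t(\pi)-J_t(\pi_t)\big).\tag{8}$$
Convexity of $c$ gives (3). For a $\delta$-solver and $\pi\in\Pi$, the last term is at most $\delta$, which gives (4).

For the final claim, note that $|r_t|\le\frac12$ and $J_t(\pi_t)\ge J_t(\mu)-\delta$. Hence $c(\pi_t)\le1+\delta\le\frac32$. Any $\pi$ with $\mathcal P_\tau(\pi\succ\bar\pi_T)>\frac12$ satisfies $c(\pi)\le\frac12+c(\bar\pi_T)\le2$, so $K(\pi)\le2/\tau$. Apply (3) to these policies. ∎

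**Keeping fewer checkpoints.** We use the sampling argument of Charikar et al. (2025). For a scoring population, draw $k$ checkpoints independently and uniformly from $\pi_1,\dots,\pi_T$, and let $\hat\pi$ be their average. Write $F_\pi$ for the distribution function of $\pi^\omega$. For all $\pi$,
$$A(\pi,\hat\pi)-A(\pi,\bar\pi_T)\le\mathbb E_\omega\|F_{\hat\pi}-F_{\bar\pi_T}\|_\infty .$$

For fixed $\omega$, draw one signal from each selected checkpoint. These signals are i.i.d. with distribution function $F_{\bar\pi_T}$. Their empirical distribution function $\hat F$ has conditional mean $F_{\hat\pi}$ given the selection. Massart (1990) gives
$$\Pr\big(\|\hat F-F_{\bar\pi_T}\|_\infty>u\big)\le2e^{-2ku^2}.$$
Integrating and applying Jensen's inequality bounds the expectation of $\|F_{\hat\pi}-F_{\bar\pi_T}\|_\infty$ by $2/\sqrt k$. Also $\mathbb Ec(\hat\pi)\le\frac1T\sum_tc(\pi_t)$. By (8),
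$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le\delta+\sqrt{2\kappa/T}+2/\sqrt k .$$

## B. Proof of Theorem 2

The responses are a symbol $\bot$ and all triples $(j,s,u)\in\{1,\dots,n\}\times\{\pm1\}\times\{\pm1\}^n$. Every triple beats $\bot$ with probability one. Between triples, at every prompt,
$$\mathcal P\big((j,s,u)\succ(j',s',u')\big)=\frac12+\frac{u_{j'}s'-u'_js}4 .$$
The reference policy puts mass $\frac12$ on $\bot$ and spreads the rest uniformly.

A prompt is a sequence $(j_i,s_i)_{i\ge1}$ of independent uniform pairs. For $i\ge1$, define the finite set $D_i$ of positive integers by
$$i-1=\sum_{l\in D_i}2^{l-1}.$$
Every finite set occurs, and all elements of $D_i$ are smaller than $i$. Policy $\pi_i$ answers $(j_i,s_i,u^i)$, where
$$u^i_j=\mathrm{sign}\Big(\sum_{l\in D_i:\ j_l=j}s_l\Big),$$
with the value $+1$ at zero. Let $\Pi=\{\mu,\pi_1,\pi_2,\dots\}$. Then
$$\mathrm{KL}_\rho(\pi_i,\mu)=\log(n2^{n+2})\le3n,\qquad A(\pi_i,\mu)=\tfrac14 .$$

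Consider a mixture of $\mu$ and $\{\pi_l:l\in D\}$ with $|D|\le k$. Choose $i$ with $D_i=D$, and fix $l\in D$. The sign $s_i$ is independent of $(u^l,j_i)$, so
$$A(\pi_i,\pi_l)=\tfrac14\mathbb E[u^i_{j_l}s_l].$$

Condition on all the indices $j_1,j_2,\dots$. Let $M$ count the $l'\in D$ with $j_{l'}=j_l$, and let $X$ be the sum of their signs. By symmetry, the conditional mean of $u^i_{j_l}s_l$ is $\mathbb E|X|/M$. Since $\mathbb EX^2=M$ and $\mathbb EX^4\le3M^2$, Hölder's inequality gives $\mathbb E|X|\ge\sqrt{M/3}$.

Removing the conditioning, $\mathbb EM\le1+k/n$. Jensen's inequality yields
$$A(\pi_i,\pi_l)\ge\frac14\,\mathbb E\frac1{\sqrt{3M}}\ge\frac17\sqrt{\frac n{n+k}} .$$
Thus $\pi_i$ beats every component of the mixture by the stated margin.

For the second claim, take $n=1$. Label the pairs $(s,u)=(1,1),(-1,1),(-1,-1),(1,-1)$ by $0,1,2,3$. Each label has margin $\frac12$ over its predecessor modulo 4, and opposite labels tie. Let an annotator $z$, uniform on $\{0,1,2,3\}$, give score $1+((e+z)\bmod4)$ to label $e$ and score $0$ to $\bot$. This halves all margins between triples and preserves those against $\bot$. The claim follows. ∎

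## C. Proof of Theorem 3

The proof rests on the following inequality. Within the lemma and its proof, $\pi$ denotes the number $3.14\ldots$

**Lemma 1.** *Let $T\ge2$, let $p_1,\dots,p_T$ be probability densities with average $\bar p$, and put $I=\frac1T\sum_t\mathrm{KL}(p_t,\bar p)$. If $a$ is antisymmetric and $|a|\le\frac12$, then*
$$\frac1T\sum_{s<t}\frac{a(p_t,p_s)}{t-s}\le\frac{I+\log(1+I)+6}2 .$$

*Proof.* For each signal $v$, define a step function on the circle $\mathbb R/T\mathbb Z$ by $f_v(\theta)=p_t(v)$ for $\theta\in[t-1,t)$. Write $\langle\cdot\rangle$ for the average over the circle. The conjugate function is
$$\tilde f_v(\theta)=\frac1\pi\,\mathrm{p.v.}\!\int_0^Tf_v(\phi)\,\psi(\theta-\phi)\,d\phi,\qquad\psi(u)=\frac\pi T\cot\frac{\pi u}T .$$

We use two standard facts (Zygmund, 1959, Chapters IV and VII). First, for real $f\in L^2$, we have $\|\tilde f\|_2\le\|f\|_2$, and $f+i\tilde f$ is the boundary value of a function $F$ in the Hardy space $H^2$ of the disc. Its real part is the Poisson integral of $f$, and $F(0)=\langle f\rangle$. Second, the value at $0$ of a function in $H^1$ is the average of its boundary values.

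Set
$$\Lambda=\frac\pi2\int\langle|\tilde f_v|\rangle\,dv.$$
This is finite because $\langle|\tilde f_v|\rangle\le\max_tp_t(v)$.

*Step 1: bounding $\Lambda$.* Fix $v$ with $\bar p(v)>0$ and drop the subscript. Then $\mathrm{Re}\,F>0$ in the disc. Since $|F\log F|\le C(1+|F|^2)$ for an absolute constant $C$, the function $F\log F$ belongs to $H^1$. Taking real parts in its mean-value identity gives
$$\langle\tilde f\arg F\rangle=\big\langle f\log(|F|/\bar p(v))\big\rangle .$$
On the boundary, $|F|\le f+|\tilde f|$. Also, $\arctan u\le u$ for $u\ge0$ implies $\tilde f\arg F\ge\frac\pi2|\tilde f|-f$. Hence
$$\frac\pi2\langle|\tilde f|\rangle\le\bar p(v)+\Big\langle f\log\frac f{\bar p(v)}\Big\rangle+\Big\langle f\log\Big(1+\frac{|\tilde f|}f\Big)\Big\rangle ,$$
where the integrands on the right are zero when $f=0$.

Integrate over $v$, and apply Jensen's inequality to the last term under the probability measure $f_v(\theta)\,d\theta\,dv/T$. This gives
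$$\Lambda\le1+I+\log(1+\Lambda).$$
Since $\log(1+\Lambda)\le\Lambda/2+0.2$, we first get $1+\Lambda\le3.4(1+I)$. Substituting back,
$$\Lambda\le I+\log(1+I)+2.3 .\tag{9}$$

*Step 2: bounding a weighted sum of margins.* Let $W$ be the difference of two independent uniform variables on $[0,1]$. For $1\le|j|<T$, put $k_j=\mathbb E\psi(j+W)$. These expectations converge absolutely, and $k_{-j}=-k_j$. The contribution of an interval to its own integral vanishes by symmetry, so
$$\pi\int_{t-1}^t\tilde f_v(\theta)\,d\theta=\sum_{s\ne t}k_{t-s}\,p_s(v).$$
Using antisymmetry and $|a|\le\frac12$, we deduce
$$2\sum_{s<t}k_{t-s}\,a(p_t,p_s)=\pi\sum_t\int a(p_t,v)\int_{t-1}^t\tilde f_v(\theta)\,d\theta\,dv\le T\Lambda .\tag{10}$$

*Step 3: replacing $k_j$ by $1/j$.* For $j\ge1$, let
$$e_j=\mathbb E\frac1{j+W}=(j+1)\log(j+1)-2j\log j+(j-1)\log(j-1).$$
Jensen's inequality gives $e_j\ge1/j$. By telescoping, $\sum_{j\ge1}(e_j-1/j)$ equals one minus Euler's constant, which is less than $0.5$. By symmetry of $W$,
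$$je_j=\mathbb E\big[(1-W^2/j^2)^{-1}\big]\le e_1=2\log2<1.4 .$$

For $0<u<1$, the partial-fraction expansion of the cotangent gives
$$0\le\frac1u-\pi\cot\pi u=\sum_{l\ge1}\Big(\frac1{l-u}-\frac1{l+u}\Big)\le\frac1{1-u}+1\le\frac2{1-u}.$$
Here the first term of the series is at most $\frac1{1-u}-\frac12$, and the term $l\ge2$ is at most $\frac1{l-1}-\frac1{l+1}$. Rescaling, $0\le1/u-\psi(u)\le2/(T-u)$ for $0<u<T$. Therefore
$$|k_j-1/j|\le(e_j-1/j)+2e_{T-j},$$
and
$$\frac1T\sum_{j=1}^{T-1}(T-j)\,|k_j-1/j|\le0.5+2.8=3.3 .$$
Combining this with (10) and $|a|\le\frac12$, the left side of the lemma is at most $(\Lambda+3.3)/2$. Now apply (9). ∎

We return to the theorem. Apply Lemma 1 to $p_t=\pi_t^\omega$ for each $\omega$. The corresponding quantity $I_\omega$ satisfies
$$I_\omega\le\frac1T\sum_t\mathrm{KL}(\pi_t^\omega,m_\omega),$$
because the average of the $p_t$ minimizes the right side over priors. Thus $\mathbb EI_\omega\le\kappa$, and concavity gives
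$$\sum_{s<t}\frac{A(\pi_t,\pi_s)}{t-s}\le\frac T2\big(\kappa+\log(1+\kappa)+6\big).$$

For each lag $j$, telescoping gives $\sum_{s=1}^{T-j}(c(\pi_s)-c(\pi_{s+j}))\le jc_{\max}$. By convexity of $c$,
$$\begin{aligned}\sum_{t=2}^TH_{t-1}\Big(\mathcal P_\tau(\pi_t\succ\sigma_t)-\frac12\Big)&\le\sum_{s<t}\frac{A(\pi_t,\pi_s)-c(\pi_t)+c(\pi_s)}{t-s}\\&\le\frac T2\big(\kappa+\log(1+\kappa)+6+2c_{\max}\big).\end{aligned}$$
The weights sum to $\sum_{t=2}^TH_{t-1}=T(H_T-1)$, which proves (6).

Finally, a $\delta$-solver ensures $\mathrm{Gap}(\sigma_t)\le\delta+\mathcal P_\tau(\pi_t\succ\sigma_t)-\frac12$. Comparing its answer with $\mu$ gives $c(\pi_t)\le1+\delta$. ∎

## D. Proof of Theorem 4

Put $M=b^m$. For $t\in\{1,\dots,M\}$, let $d_1(t),\dots,d_m(t)$ be the base-$b$ digits of $t-1$, most significant first. Write $d_{<j}(t)$ for the first $j-1$ digits. If $t>s$, then $t$ has the larger digit at the first position where they differ.

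**Part (a).** Let $n=2b-1$, $\mathcal Y=\mathbb Z_n$, and $\gamma=1/(2(m+2))$. Let $\mu$ be uniform and $\Pi=\{\mu,\pi_1,\dots,\pi_M\}$. There are two kinds of prompts.

- With probability $2/(m+2)$, response $0$ beats all others with probability one, and the others tie. Every $\pi_t$ answers $0$.
- For each $j\in\{1,\dots,m\}$, with probability $1/(m+2)$, the prompt is $(j,h)$. Here $h$ is a uniformly random function from prefixes of length $j-1$ to $\mathbb Z_n$. Response $y$ beats $y'$ with probability one when $y-y'\in\{1,\dots,b-1\}$ modulo $n$. Policy $\pi_t$ answers $d_j(t)+h(d_{<j}(t))$.

Let $t>s$, and let $j^*$ be their first differing position. For $j<j^*$, the two answers coincide. For $j=j^*$, policy $\pi_t$ wins. For $j>j^*$, the answers are independent and uniform, so the average margin is zero. On prompts of the second kind, every response ties with $\mu$. Hence
$$A(\pi_t,\pi_s)=\gamma\quad(t>s),\qquad A(\pi_t,\mu)=2\gamma\,\frac{n-1}n\ge\gamma .\tag{11}$$

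The solver returns the first maximizer in the order $\mu,\pi_1,\dots,\pi_M$. We claim that after $\ell$ runs, all checkpoints lie in $\{\mu,\pi_1,\dots,\pi_\ell\}$. This holds for $\ell=0$. If it holds for $\ell$, then by (11) the next reward has the same expectation under $\pi_{\ell+1},\dots,\pi_M$. Its first maximizer therefore comes no later than $\pi_{\ell+1}$, which proves the claim.

For $\ell<M$, policy $\pi_M$ beats every mixture of checkpoints by at least $\gamma$.

**Part (b).** Let $\mathcal Y=\{1,\dots,M\}$, let $\Pi$ consist of the point masses, and let $\mu$ be the point mass at $1$. An annotator draws $j$ uniformly from $\{1,\dots,m\}$ and uses one of two scoring rules.

- With probability $L/(L+1)$, response $t$ receives $b\,h(d_{<j}(t))+d_j(t)$, where $h$ is a uniformly random function from prefixes to $\{0,\dots,L-1\}$.
- With probability $1/(L+1)$, response $t$ receives $b-1-d_j(t)$.

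All scores lie in $\{0,\dots,bL-1\}$. Fix $t$, $s$ and $j$, and put $e=\mathrm{sign}(d_j(t)-d_j(s))\in\{-1,0,1\}$.

If the prefixes agree, the average margin is $\frac e2\cdot\frac{L-1}{L+1}$. If they differ, their hash values agree with probability $1/L$, and otherwise each response is equally likely to win under the first rule. The average margin is then
$$\frac L{L+1}\cdot\frac e{2L}-\frac1{L+1}\cdot\frac e2=0 .$$
Only the first differing position contributes, so
$$\mathcal P(t\succ s)-\frac12=\frac{L-1}{2m(L+1)}\qquad(t>s).$$

If the checkpoints generate only responses in $\{1,\dots,\ell\}$, every reward of a pairwise scheme is constant on $\{\ell+1,\dots,M\}$. The solver that returns the smallest maximizer therefore advances by at most one response per run. It needs at least $M-1$ runs to reach $M$. Until then, response $M$ beats every mixture of checkpoints by the stated margin. ∎

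**Nash-MD restricted to the class.** In part (a), replace each $\pi_t$ by $\pi_t^\zeta=(1-\zeta)\pi_t+\zeta\mu$, with $0<\zeta<1$. A geometric mixture of $\pi_s^\zeta$ and $\mu$ has the form $\sigma=(1-\zeta')\pi_s+\zeta'\mu$, with $\zeta'\in[\zeta,1]$. Nash-MD maximizes $\eta\mathcal P(\pi\succ\sigma)-\mathrm{KL}_\rho(\pi,\sigma)$.

Suppose $s\le\ell$. The first term is the same for all $\pi_t^\zeta$ with $t>\ell$. The KL term is a nondecreasing affine function of the probability that $\pi_t$ and $\pi_s$ disagree, which is
$$\frac{1+(m-j^*)(1-1/n)}{m+2}.$$
Among $t>\ell$, the index $\ell+1$ shares the longest prefix with $s$ and so minimizes this probability. The same induction applies. The unregularized gap remains at least $(1-\zeta)^2\gamma$ for the first $M-1$ steps.

**Bradley–Terry annotators.** In part (b), multiply the scores by $\log(2/\delta)$, for $0<\delta<1$, and use them as Bradley–Terry rewards. Each pairwise probability changes by at most $\delta/2$. For rewards that are win rates against distributions over the checkpoints' responses, the answers of the original solver remain $\delta$-optimal. The lower bound therefore persists for these rewards and a $\delta$-solver, with the gap reduced by at most $\delta/2$.

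## E. Proof of Theorem 5

Write $F_p$ for the distribution function of $p^\omega$, extended linearly in $p$, and $f_k$ for the density of $p_k^\omega$. The signals are continuous and independent given $\omega$, so
$$\mathcal P(p_k\succ p)=\mathbb E_\omega\!\int F_pf_k,\qquad\mathcal Q(p_j;p,p')=\mathbb E_\omega\!\int F_pF_{p'}f_j .$$
Define
$$\|u\|_k^2=\sum_{j\le k}\mathbb E_\omega\!\int F_u^2f_j,\qquad\chi_k=\mathbb E_\omega\!\int\frac{f_k^2}{\sum_{j\le k}f_j},$$
with $\|u\|_0=0$ and $0/0=0$. If $u$ is a difference of two policies, then $|F_u|\le1$. Hence
$$\|u\|_k^2\le\|u\|_{k-1}^2+1\le k .\tag{12}$$

**Lemma 2.** $\sum_{k=1}^n\chi_k\le S(1+\log n)=\lambda^2n$.

*Proof.* Fix $\omega$ and $v$ with $g_\omega(v)>0$. Put $\alpha_k=f_k(v)/g_\omega(v)\in[0,1]$ and $s_k=\sum_{j\le k}\alpha_j$. Then
$$\frac{\alpha_k^2}{s_k}\le\alpha_k\min(1,1/s_k)\le\int_{s_{k-1}}^{s_k}\min(1,1/s)\,ds .$$
Since $s_n\le n$, these terms sum to at most $1+\log n$. Multiply by $g_\omega(v)$, integrate over $v$, and average over $\omega$. ∎

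Stage $k$ decreases the quadratic function
$$\Phi_k(p)=\mathcal P(p_k\succ p)+\frac\lambda2\|p-p_k\|_k^2,$$
which starts at $\Phi_k(p_k)=\frac12$. By Cauchy–Schwarz,
$$\frac12-\mathcal P(p_k\succ p)=\mathbb E_\omega\!\int F_{p_k-p}f_k\le\sqrt{\chi_k}\,\|p-p_k\|_k .$$
Completing the square, every policy $p$ satisfies
$$\Phi_k(p)\ge\frac12-\frac{\chi_k}{2\lambda}.\tag{13}$$
If $r$ is the reward (7) formed at $p$, expanding the square gives, for every policy $p'$,
$$\Phi_k(p')=\Phi_k(p)-\big(r(p')-r(p)\big)+\frac\lambda2\|p'-p\|_k^2 .\tag{14}$$

**The number of runs.** An accepted step has $p'=p+(\pi-p)/k$ and $r(\pi)-r(p)>\lambda$. By (12) and (14), it decreases $\Phi_k$ by at least
$$\frac\lambda k-\frac\lambda{2k}=\frac\lambda{2k}.$$
By (13), stage $k$ has at most $k\chi_k/\lambda^2$ accepted steps. It therefore terminates, using one further run. By Lemma 2, the total is at most
$$n+\frac n{\lambda^2}\sum_k\chi_k\le n+n^2 .$$

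**The gap.** At the end of stage $k$, every $\pi\in\Pi$ satisfies $r(\pi)-r(p_{k+1})\le\lambda+\delta$. Apply (14) with $p=p_{k+1}$ and $p'=\pi$, and bound $\Phi_k(p_{k+1})$ by (13). Rearranging gives
$$A(\pi,p_k)\le\lambda+\delta+\frac{\chi_k}{2\lambda}+\frac\lambda2\Big(\|\pi-p_k\|_k^2-\|\pi-p_{k+1}\|_k^2\Big).$$
By (12), the expressions in parentheses sum over $k$ to at most $n$. Averaging and using Lemma 2,
$$A(\pi,\bar p)\le\lambda+\delta+\frac\lambda2+\frac\lambda2=\delta+2\lambda .$$
Taking the supremum over $\pi\in\Pi$ completes the proof. ∎
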